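\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title[A short proof of integral ISS for bilinear systems]
{A short proof of integral input-to-state stability for exponentially stable bilinear systems with bounded input operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mironchenko and Ito proved that a generalized bilinear system on a Banach space, with bounded input operators and under a Lipschitz condition, is integral input-to-state stable (iISS) if and only if it is uniformly globally asymptotically stable for zero input. We give a short proof, which evaluates the variation of constants formula at a single point, where a weighted norm of the state is maximal. The resulting estimate also yields their iISS Lyapunov function on Hilbert spaces whenever the Lyapunov equation has a coercive solution, with no analyticity assumption on the semigroup.
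\end{abstract}

\maketitle

\section{Introduction}

A stable control system is of practical use only if its stability survives the action of disturbances. Input-to-state stability (ISS) \cite{Son89} expresses this by bounding the state in terms of the magnitude of the input. Systems in which the input multiplies the state often admit no such bound, as the equation $\dot x=-x+xu$ with $u\equiv2$ shows. The suitable notion for them is integral input-to-state stability (iISS), where the input is measured by an integral. It goes back to Sontag \cite{Son98}, who showed that a finite-dimensional bilinear system is iISS as soon as its linear part is Hurwitz. For both notions in infinite dimensions we refer to the survey \cite{MiP20}.

In \cite{MiI16} Mironchenko and Ito extended Sontag's theorem to the generalized bilinear systems
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t)+C(x(t),u(t)),\qquad x(0)=\phi_0 .
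\end{equation}
Here $X$ and $U$ are Banach spaces, $A$ generates a $C_0$-semigroup $T$ on $X$, the operator $B:U\to X$ is linear and bounded, and $C:X\times U\to X$ satisfies
\begin{equation}\label{eq:C}
\|C(x,v)\|_X\le K\|x\|_X\,\xi(\|v\|_U),\qquad x\in X,\ v\in U,
\end{equation}
for some $K>0$ and some continuous, strictly increasing $\xi$ with $\xi(0)=0$. Their main theorem says that, under a Lipschitz condition ensuring well-posedness, \eqref{eq:sys} is iISS exactly when it is uniformly globally asymptotically stable for $u=0$.

Three approaches to results of this kind are known to us. The proof in \cite{MiI16} rescales the state exponentially and applies Gronwall's inequality with a time-dependent forcing term. The outcome mixes the initial state with two different integrals of the input, and these are then separated by means of two inequalities for the logarithm and a weak triangle inequality. In \cite{HJS22}, where unbounded input operators are allowed, rescaling and Gronwall's inequality are followed by the inequality $ab\le\frac12(a^2+b^2)$. The second approach \cite[Theorem 5.2]{MRH22} needs only an affine bound on the nonlinearity, but it rests on a general superposition theorem for iISS. The third constructs a Lyapunov function, see \cite{MiI16} for Hilbert spaces and \cite{MiW15}, \cite[Section 5.2]{Mir23}, \cite{HMW25} for later constructions. To return from a Lyapunov function to trajectories one needs a direct Lyapunov theorem, which is proved in \cite{MiI16} through a comparison principle for Dini derivatives.

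In this note we prove the theorem of \cite{MiI16} in full by checking one inequality,
\[
1+\|x(t)\|_X\le p(t)\,q(t),
\]
in which $p$ involves the initial state but not the input, and $q$ involves the input but not the initial state. Our observation is that for the right $p$ and $q$ this bound reproduces itself exactly when it is inserted into the variation of constants formula. It is therefore enough to test it at a point where the ratio of its two sides is largest. This takes three lines, and iISS follows in one more. The only result that we quote is the standard theorem on local existence and continuation of mild solutions.

The ingredients have precedents. Weighted maximum norms are due to Bielecki \cite{Bie56}, and for constant $p$ our argument reduces to a familiar proof of Gronwall's inequality. That an affine bound on the nonlinearity suffices was noticed in \cite{MRH22}, and we split the product $pq$ with the inequality used in \cite{HJS22}. A bound of product form can also be read off from the last display of the proof in \cite{MiI16}. What we contribute is the use of such a bound as the weight, which makes the chain of estimates leading to it unnecessary.

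Section~\ref{sec:problem} fixes the assumptions and the stability notions. In Section~\ref{sec:main} we prove the main theorem and then deduce the Lyapunov construction of \cite{MiI16} from it. The example in Section~\ref{sec:example} shows where the weight comes from, and Section~\ref{sec:conclusion} concludes the note.

We write $\R_+:=[0,\infty)$, and $\|\cdot\|$ without a subscript is the operator norm. The symbol $L(X)$ stands for the bounded linear operators on $X$, and $U_c:=C_b(\R_+,U)$ for the bounded continuous inputs.

\section{Problem formulation}\label{sec:problem}

The comparison functions are the usual ones. The class $\PD$ consists of the continuous functions $\R_+\to\R_+$ that vanish at zero and only there. Its strictly increasing members form the class $\K$, and the unbounded members of $\K$ form $\Kinf$. A continuous function $\beta:\R_+\times\R_+\to\R_+$ belongs to $\KL$ if $\beta(\cdot,t)\in\K$ for each $t\ge0$ and $\beta(r,\cdot)$ decreases strictly to zero for each $r>0$.

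Let $u\in U_c$. A mild solution of \eqref{eq:sys} is a continuous $X$-valued function satisfying
\begin{equation}\label{eq:mild}
x(t)=T(t)\phi_0+\int_0^tT(t-s)\big(Bu(s)+C(x(s),u(s))\big)\,ds .
\end{equation}

\begin{assumption}\label{ass}
The operator $B$ is bounded and \eqref{eq:C} holds with $K>0$ and $\xi\in\K$. The map $C(x,\cdot)$ is continuous for each $x\in X$, and for each $w>0$ there is $L_w>0$ such that
\[
\|C(x,v)-C(y,v)\|_X\le L_w\|x-y\|_X\qquad\text{if }\ \|x\|_X,\|y\|_X,\|v\|_U\le w .
\]
\end{assumption}

This is implied by the hypotheses of \cite{MiI16}, where one Lipschitz constant has to serve for all $v\in U$.

We use the following classical result \cite[Theorem 6.1.4]{Paz83}. Let $F:\R_+\times X\to X$ be continuous in $t$ and Lipschitz in $x$ on bounded sets, uniformly for $t$ in bounded intervals. Then the problem $\dot x=Ax+F(t,x)$, $x(0)=\phi_0$, has a unique mild solution on a maximal interval $[0,t_m)$, and this solution is unbounded if $t_m<\infty$. By Assumption~\ref{ass} the result applies to $F(t,x)=Bu(t)+C(x,u(t))$. We denote the maximal solution by $\phi(\cdot,\phi_0,u)$.

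The next two notions are those of \cite{MiI16}. In both, existence of the solutions in question on all of $\R_+$ is part of the requirement.

\begin{definition}
We call \eqref{eq:sys} \emph{uniformly globally asymptotically stable for zero input} (0-UGASs) if some $\beta_0\in\KL$ satisfies
\[
\|\phi(t,\phi_0,0)\|_X\le\beta_0(\|\phi_0\|_X,t),\qquad \phi_0\in X,\ t\ge0 .
\]
\end{definition}

\begin{definition}
We call \eqref{eq:sys} \emph{integral input-to-state stable} (iISS) if, for suitable $\beta\in\KL$, $\theta\in\Kinf$ and $\mu\in\K$,
\begin{equation}\label{eq:iISS}
\|\phi(t,\phi_0,u)\|_X\le\beta(\|\phi_0\|_X,t)+\theta\Big(\int_0^t\mu(\|u(s)\|_U)\,ds\Big)
\end{equation}
whenever $\phi_0\in X$, $u\in U_c$ and $t\ge0$.
\end{definition}

\section{Integral ISS of bilinear systems}\label{sec:main}

\subsection{Equivalence of iISS and 0-UGASs}

We state the theorem of Mironchenko and Ito together with the estimate that proves it.

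\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, system \eqref{eq:sys} is iISS if and only if it is 0-UGASs. In this case $\|T(t)\|\le Me^{-\lambda t}$, $t\ge0$, for some $M,\lambda>0$. For any such $M,\lambda$ and all $\phi_0\in X$, $u\in U_c$, $t\ge0$,
\begin{equation}\label{eq:product}
1+\|\phi(t,\phi_0,u)\|_X\le\big(1+Me^{-\lambda t}\|\phi_0\|_X\big)\exp\Big(\int_0^t\mu(\|u(s)\|_U)\,ds\Big),
\end{equation}
where $\mu\in\K$ is given by $\mu(r):=M\max\{\|B\|r,\,K\xi(r)\}$.
\end{theorem}

\begin{proof}
Setting $u=0$ in \eqref{eq:iISS} gives 0-UGASs. Conversely, let \eqref{eq:sys} be 0-UGASs. By \eqref{eq:C} we have $\phi(t,\phi_0,0)=T(t)\phi_0$, so $\|T(t)\|\le\beta_0(1,t)$. As usual, we choose $h>0$ with $\beta_0(1,h)\le e^{-1}$ and obtain an exponential bound from the semigroup law:
$\|T(t)\|\le\beta_0(1,0)e^{-\lfloor t/h\rfloor}\le e\beta_0(1,0)e^{-t/h}$.

Now let $\|T(t)\|\le Me^{-\lambda t}$ and $x:=\phi(\cdot,\phi_0,u)$. Denote the two factors on the right of \eqref{eq:product} by $p(t)$ and $q(t)$. Directly from the definitions,
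\begin{equation}\label{eq:facts}
\begin{gathered}
M\|Bu(s)+C(x(s),u(s))\|_X\le\mu(\|u(s)\|_U)\big(1+\|x(s)\|_X\big),\\
\dot q(s)=\mu(\|u(s)\|_U)\,q(s),\qquad e^{-\lambda(t-s)}p(s)\le p(t)\quad(s\le t).
\end{gathered}
\end{equation}
Fix $\tau\in[0,t_m)$. The continuous function $(1+\|x\|_X)/(pq)$ attains its maximum $N$ over $[0,\tau]$ at some point $t$. At this point \eqref{eq:mild} and \eqref{eq:facts} give
\begin{align*}
Np(t)q(t)=1+\|x(t)\|_X
&\le p(t)+\int_0^te^{-\lambda(t-s)}\mu(\|u(s)\|_U)\big(1+\|x(s)\|_X\big)\,ds\\
&\le p(t)+N\int_0^te^{-\lambda(t-s)}p(s)\,\dot q(s)\,ds\\
&\le p(t)+Np(t)\big(q(t)-1\big).
\end{align*}
The term $Np(t)q(t)$ cancels, and what remains is $N\le1$.

Thus \eqref{eq:product} holds on $[0,t_m)$. Its right-hand side is bounded on bounded intervals, so $t_m=\infty$. Finally, for every $t\ge0$,
\[
\|x(t)\|_X\le p(t)q(t)-1\le\tfrac12\big(p(t)^2-1\big)+\tfrac12\big(q(t)^2-1\big).
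\]
This is \eqref{eq:iISS} with the $\KL$-function $\beta(r,t)=\frac12\big((1+Me^{-\lambda t}r)^2-1\big)$ and the $\Kinf$-function $\theta(r)=\frac12(e^{2r}-1)$.
\end{proof}

\begin{remark}
The constant added to the norm serves two purposes. It merges $Bu$ and $C(x,u)$ into one term, so that there is no separate forcing term and only one integral of the input appears. It also keeps the initial state and the input in different factors from the start. Although the constant itself does not decay, nothing is lost: the maximum argument asks of $p$ only that $e^{\lambda t}p(t)$ be nondecreasing, and the constant cancels in the last step.
\end{remark}

\subsection{Construction of iISS Lyapunov functions}

The proof of the main theorem is complete. The paper \cite{MiI16} also contains a Lyapunov version of it for Hilbert spaces, and we now obtain that version by differentiating \eqref{eq:product} at $t=0$.

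\begin{definition}
An \emph{iISS Lyapunov function} for \eqref{eq:sys} is a continuous function $W:X\to\R_+$ which, for some $\psi_1,\psi_2\in\Kinf$, $\alpha\in\PD$, $\sigma\in\K$ and all $x\in X$, $u\in U_c$, satisfies $\psi_1(\|x\|_X)\le W(x)\le\psi_2(\|x\|_X)$ and
\[
\dot W_u(x):=\limsup_{t\to+0}\frac{W(\phi(t,x,u))-W(x)}{t}\le-\alpha(\|x\|_X)+\sigma(\|u(0)\|_U).
\]
\end{definition}

\begin{theorem}\label{thm:lyap}
Let Assumption~\ref{ass} and one of the following conditions hold.
\begin{enumerate}
\item[(a)] $X$ is a Hilbert space, $P\in L(X)$ is self-adjoint, $\langle Px,x\rangle\ge k\|x\|_X^2$ on $X$ for some $k>0$, and
\[
\langle Ax,Px\rangle+\langle Px,Ax\rangle=-\|x\|_X^2,\qquad x\in D(A).
\]
In this case put $|x|:=\langle Px,x\rangle^{1/2}$.
\item[(b)] $X$ is a Banach space and $\|T(t)\|\le Me^{-\lambda t}$, $t\geq0$, for some $M,\lambda>0$. In this case put $|x|:=\sup_{s\ge0}e^{\lambda s}\|T(s)x\|_X$.
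\end{enumerate}
Then \eqref{eq:sys} is iISS, and $W(x):=\ln(1+|x|^2)$ is an iISS Lyapunov function for it on the whole of $X$.
\end{theorem}

\begin{proof}
In both cases $|\cdot|$ is a norm, and there are $c_1,c_2,\lambda>0$ with
\begin{equation}\label{eq:norm}
c_1\|x\|_X\le|x|\le c_2\|x\|_X,\qquad |T(t)x|\le e^{-\lambda t}|x|,\qquad x\in X,\ t\ge0 .
\end{equation}
In case (b) this follows from the definition of $|\cdot|$ and the semigroup law, with $c_1=1$ and $c_2=M$. In case (a) take $c_1=k^{1/2}$, $c_2=\|P\|^{1/2}$ and $\lambda=1/(2\|P\|)$. For $x\in D(A)$ we have
$\frac{d}{dt}|T(t)x|^2=-\|T(t)x\|_X^2\le-2\lambda|T(t)x|^2$,
so $e^{2\lambda t}|T(t)x|^2$ is nonincreasing. The last inequality in \eqref{eq:norm} thus holds on the dense set $D(A)$, and by continuity on $X$.

By \eqref{eq:norm} the system is 0-UGASs in both norms, and by Theorem~\ref{thm:main} it is iISS. Assumption~\ref{ass} remains true in $(X,|\cdot|)$ with other constants, so Theorem~\ref{thm:main} also applies there, with $M=1$. Hence there is $\mu\in\K$ such that for all $x\in X$ and $u\in U_c$, with $r:=|x|$,
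\[
|\phi(t,x,u)|\le\rho(t):=(1+e^{-\lambda t}r)\exp\Big(\int_0^t\mu(\|u(s)\|_U)\,ds\Big)-1 .
\]
Here $\rho(0)=r$ and $\dot\rho(0)=-\lambda r+(1+r)\mu(\|u(0)\|_U)$. Since $s\mapsto\ln(1+s^2)$ increases on $\R_+$ and $2r(1+r)\le3(1+r^2)$, we get
\[
\dot W_u(x)\le\frac{2r\,\dot\rho(0)}{1+r^2}\le-\frac{2\lambda r^2}{1+r^2}+3\mu(\|u(0)\|_U).
\]
So $W$ is an iISS Lyapunov function with $\psi_i(s)=\ln(1+c_i^2s^2)$, $\alpha(s)=2\lambda c_1^2s^2/(1+c_1^2s^2)$ and $\sigma=3\mu$.
\end{proof}

\begin{remark}
The function in case (a) is that of \cite{Son98,MiI16}. In \cite{MiI16} it is shown to be an iISS Lyapunov function on $X$ if $T$ is analytic, and on $D(A)$ if the controlled flow leaves $D(A)$ invariant. We need neither hypothesis, because we differentiate the scalar majorant $\rho$ rather than a solution of \eqref{eq:sys}. The norm in case (b) is a classical tool of semigroup theory and was used for ISS in \cite{MiW18}. We claim no novelty for the existence of iISS Lyapunov functions beyond the analytic case, compare \cite{MiW15,Mir23,HMW25}.
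\end{remark}

\section{An example}\label{sec:example}

The weight $pq$ is the exact worst case for a scalar system. Let $X=U=\R$, $\lambda>0$ and
\[
\dot x=-\lambda x+u+xu .
\]
Assumption~\ref{ass} holds with $K=1$ and $\xi(r)=r$, so in Theorem~\ref{thm:main} we may take $M=1$ and $\mu(r)=r$. We claim that for all $\phi_0\ge0$, $t>0$ and $E\ge0$,
\[
\sup\Big\{1+|\phi(t,\phi_0,u)|\ :\ u\in U_c,\ \int_0^t|u(s)|\,ds=E\Big\}=(1+e^{-\lambda t}\phi_0)\,e^{E}.
\]
The upper bound is \eqref{eq:product}. For the lower bound let $0<\eps<t$, and choose a continuous $u\ge0$ with integral $E$ and support in $[t-\eps,t]$. The function $y:=1+x$ satisfies $\dot y=(u-\lambda)y+\lambda$. Integrating this linear equation over $[t-\eps,t]$ and dropping the positive contribution of the last term, we find
\[
y(t)\ge y(t-\eps)\,e^{E-\lambda\eps}=\big(1+e^{-\lambda(t-\eps)}\phi_0\big)e^{E-\lambda\eps}.
\]
The claim follows as $\eps\to0$.

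The most harmful inputs therefore let the state decay freely, which accounts for the factor $p$, and spend their whole integral just before time $t$, which accounts for the factor $q$.

\section{Conclusion}\label{sec:conclusion}

For generalized bilinear systems on Banach spaces that satisfy Assumption~\ref{ass}, the equivalence of iISS and 0-UGASs comes down to the product estimate \eqref{eq:product}, which can be checked at a single maximum point. The same estimate gives global existence, explicit gains and iISS Lyapunov functions, and it is sharp for a scalar system.

The argument takes norms under the integral in \eqref{eq:mild}, and so it relies on the boundedness of the input operators. It would be interesting to know whether a similar weight shortens the proofs for the unbounded operators studied in \cite{HJS22}.

\end{document}
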